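# Optimal tests for elliptical symmetry: Gaussian, non-Gaussian and least favourable radial densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babić, Gelbgras, Hallin and Ley constructed tests of elliptical symmetry with unspecified location that are locally asymptotically maximin against skew-elliptical alternatives at one preselected, smooth, non-Gaussian radial density. We solve the maximin problem in which the radial density is also unrestricted under the alternative. Let $d\ge2$, and let the skewing function be smooth and monotone, with its logarithm having nonzero first and third derivatives at the origin. We show that the minimax separation rate is $n^{-1/6}$, and we find the exact limit of the maximin power. It is strictly smaller than the limit for the Gaussian radial density, which we also determine. A single affine-invariant test attains both limits at a prescribed distance from the null. The same test attains the root-$n$ bound at every non-Gaussian radial density with finite variance. It has level $\alpha$ at every sample size, without moment or smoothness conditions.

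## 1. Introduction

### 1.1. The assumption of elliptical symmetry

A random vector $X$ in $\mathbb R^d$ is elliptically symmetric if
$$X=\mu+\Sigma^{1/2}Y,\tag{1.1}$$
where $\Sigma$ is positive definite and the law of $Y$ is spherical, that is, invariant under orthogonal maps. Many multivariate procedures rest on this model. Its appeal is that the law of $|Y|$ is left free. A test of the model should therefore remain valid, and keep its power, whatever that law is.

### 1.2. Testing against skewed alternatives

The following work is closest to ours.

(i) Babić, Gelbgras, Hallin and Ley [5, Theorem 4.2] associate a test $\phi_f^{\ddagger(n)}$ with each sufficiently smooth non-Gaussian radial density $f$ of finite variance. It has asymptotic level $\alpha$ on a class of finite-variance densities that depends on $f$, and it is locally maximin against skewed versions of $f$. The Gaussian density, where the information matrix is singular, is left open. No power guarantee uniform in the radial density is given.

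(ii) Hallin and Ley [11], building on Rotnitzky et al. [14], analyse that singularity in parametric univariate families and explain the rate $n^{-1/6}$ of the skew-normal family.

(iii) Amengual, Bei and Sentana [2] test multinormality against multivariate skew-normality by maximizing skewness over projections. Their null hypothesis is Gaussian.

(iv) Albisetti, Balabdaoui and Holzmann [1] give omnibus tests of ellipticity, and Zhang and Feng [16] give high-dimensional ones. Ley and Loizidou [12] apply the approach of (i) on the torus, with a skewing mechanism designed to avoid singularities.

To our knowledge, neither the minimax rate nor the maximin power over all radial densities has been determined.

### 1.3. Goal and organization of the paper

Our main result, Theorem 3.1, strengthens [5, Theorem 4.2] in four ways. The level is guaranteed in finite samples under all elliptical densities. Root-$n$ optimality holds at all non-Gaussian finite-variance densities at once. The Gaussian case is solved. Finally, the test is maximin when the radial density is unrestricted and may change with $n$.

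The last point is the main contribution. It rests on a rigidity property (Lemmas 3.1 and 3.2). A skew-elliptical law can be unusually close to an elliptical law only if its kernel is nearly Gaussian, and even then a harmonic cubic signal of fixed strength remains.

Several tools are borrowed. Maximizing a $p$-value over a confidence set is due to Berger and Boos [7]. Measuring invariance on a Vapnik–Chervonenkis class follows Romano [13]. Score estimation follows ideas of Bickel [8] and Cox [9], and exponential averaging follows Andrews and Ploberger [4]. The splitting of third moments into trace and traceless parts underlies the limit law of Baringhaus and Henze [6]. We also use Stein's characterization of the normal law.

Section 2 describes the model and gives power bounds. Section 3 constructs a test attaining them. Section 4 concludes, and the proofs are in the appendices.

## 2. Generalized skew-elliptical families and power bounds

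### 2.1. Generalized skew-elliptical distributions

Fix $d\ge2$ and $\alpha\in(0,1)$. Write $M\psi=\int\psi\,dM$, $N=\mathcal N(0,I)$ and $g(y)=e^{-|y|^2/2}$. The class of *kernels* is
$$\mathcal P=\{P:\ P\text{ spherical, absolutely continuous, }Pg=2^{-d/2}\}.$$
Every absolutely continuous spherical law has exactly one rescaling in $\mathcal P$, and $N\in\mathcal P$.

A *skewing function* is a Borel map $\Pi:\mathbb R\to[0,1]$ with $\Pi(-t)=1-\Pi(t)$. We observe $n$ independent copies of (1.1), where $Y$ has law
$$Q(dy)=2\Pi(\lambda'y)\,P(dy),\qquad P\in\mathcal P,\quad\lambda\in\mathbb R^d.$$
The null hypothesis $\mathcal H_0$ is $\lambda=0$, with $\mu$, $\Sigma$ and $P$ unspecified. If $\check Q$ is the law of $-Y$, then
$$Q+\check Q=2P.\tag{2.1}$$
In particular $Q\le2P$, and $Q\psi=P\psi$ for even $\psi$.

In [5] the scale of the kernel is fixed by its variance. For a fixed kernel, the choice only changes the unit of $\lambda$. Uniform statements need a robust scale: a unit-variance kernel can put almost all its mass near the origin, and then $Q$ is arbitrarily close to $P$ for any given $\lambda$.

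We use two assumptions, of which the second implies the first.

**Assumption (S1).** $\Pi$ is differentiable at $0$, and $a:=2\dot\Pi(0)\neq0$.

**Assumption (S2).** $\Pi$ is nondecreasing and $2\Pi(t)=1+at+ct^3+O(t^4)$, with $a>0$ and $\kappa:=6c+2a^3\ne0$.

Under (S2), as $t\to0$,
$$\log 2\Pi(t)=at-\tfrac12a^2t^2+\tfrac16\kappa t^3+O(t^4).\tag{2.2}$$
The normal distribution function satisfies (S2), with $\kappa=\sqrt{2/\pi}\,(4/\pi-1)$. So does the Cauchy distribution function. The logistic one has $\kappa=0$.

### 2.2. Notation and some definitions

Let $f$ be the density of $P$ on $\mathbb R^d$. If $\sqrt f\in W^{1,2}(\mathbb R^d)$, put $\ell=-\nabla f/f$ and $\mathcal I_P=P|\ell|^2$. Otherwise put $\mathcal I_P=\infty$, and read $(d/\mathcal I_P)\ell$ as $0$. For $P|y|^2<\infty$, define
$$\psi^*(y)=y-\frac d{\mathcal I_P}\ell(y),\qquad J_P=\frac{P|y|^2}d-\frac d{\mathcal I_P}.$$
When $\mathcal I_P<\infty$, integration by parts gives $P[y'\ell]=d$. Hence, in both cases,
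$$P[\psi^*y']=P[\psi^*\psi^{*\prime}]=J_PI.$$
If $J_P=0$, then $\nabla f=-(\mathcal I_P/d)yf$, so $P=N$. We write $\mathrm{pow}_d(x)=\Pr[\chi_d^2(x)>\chi^2_{d;1-\alpha}]$, where $x$ is the noncentrality parameter.

Let $\mathcal T_1$ be the Euclidean space of symmetric 3-tensors on $\mathbb R^d$, and $\mathcal T_0$ its traceless subspace. Define $H_j(x)\in\mathcal T_j$ by
$$\langle H_1(x),v^{\otimes3}\rangle=(v'x)^3-3|v|^2v'x,\qquad
\langle H_0(x),v^{\otimes3}\rangle=(v'x)^3-\frac{3|x|^2}{d+2}|v|^2v'x.$$
The tensor $H_0(x)$ is the projection on $\mathcal T_0$ of both $H_1(x)$ and $x^{\otimes3}$. Its entries are homogeneous harmonic cubics. By orthogonality of Hermite polynomials, $H_j/\sqrt6$ has identity covariance under $N$ and is uncorrelated with linear functions.

For a unit vector $u$, let $m_j(u)$ be the projection of $u^{\otimes3}$ on $\mathcal T_j$. Then $|m_0(u)|^2=(d-1)/(d+2)>0$. With $du$ the uniform law on the sphere and $b>0$, put
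$$\Lambda_b(S)=\int\exp\{b\langle S,u^{\otimes3}\rangle\}\,du.$$
Let $W_j$ be standard normal on $\mathcal T_j$, and let $k_j$ be the $(1-\alpha)$-quantile of $\Lambda_b(W_j)$. Define
$$\beta_j(b,t)=\Pr[\Lambda_b(W_j+t\,m_j(u))>k_j],\qquad\beta_j(b)=\beta_j(b,b).$$
By orthogonal invariance, these do not depend on $u$ or on the sign of $t$.

The function $\Lambda_b$ is even and convex, and it increases strictly to infinity along every ray from the origin. Its sublevel sets are therefore compact, convex and symmetric, and its level sets are null. By Anderson's theorem [3], the centred Gaussian measure of a symmetric convex set decreases as the set is translated along a ray. Hence
$$\beta_j(b,t)\text{ is nondecreasing in }|t|\text{ and tends to }1.\tag{2.3}$$

By the Neyman–Pearson lemma, $\{\Lambda_b>k_j\}$ is the a.e. unique level-$\alpha$ test with maximal average power against the shifts $b\,m_j(u)$. The test for $j=0$ is also a test on $\mathcal T_1$, where its acceptance region is an unbounded cylinder. Uniqueness gives
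$$\alpha<\beta_0(b)<\beta_1(b)<1.\tag{2.4}$$

### 2.3. Power bounds

Let $E_{P,\lambda}\varphi$ denote the infimum over $(\mu,\Sigma)$ of the rejection probability of a test $\varphi$. For affine-invariant tests, that probability does not depend on $(\mu,\Sigma)$.

**Theorem 2.1.** *Let $\rho>0$, and let $\varphi^{(n)}$ be tests whose sizes under $\mathcal H_0$ have upper limit at most $\alpha$.*

*(i) Under (S1), if $P\neq N$ and $P|y|^2<\infty$, then*
$$\limsup_n\inf_{|\lambda|=\rho n^{-1/2}}E_{P,\lambda}\varphi^{(n)}\le\mathrm{pow}_d(a^2J_P\rho^2).$$
*Here the level condition is needed only at $P$.*

*(ii) Under (S2), with $b=|\kappa|\rho^3/\sqrt6$,*
$$\limsup_n\inf_{|\lambda|\ge\rho n^{-1/6}}E_{N,\lambda}\varphi^{(n)}\le\beta_1(b),\qquad
\limsup_n\inf_{P\in\mathcal P}\ \inf_{|\lambda|\ge\rho n^{-1/6}}E_{P,\lambda}\varphi^{(n)}\le\beta_0(b).$$

The proof is in Appendix A. The kernels giving the last bound differ from $N$ by a radial perturbation of order $n^{-1/3}$, which cancels the trace part of the cubic score.

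## 3. Optimal semiparametric tests

### 3.1. Unspecified location and scatter

Let $\mathcal C$ be the class of intersections of at most $d$ closed halfspaces. The norm $\|M\|=\sup_{F\in\mathcal C}|M(F)|$ is affine-invariant. For a probability law $M$, let $OM$ be its image under the orthogonal map $O$, and put
$$D(M)=\sup_O\|M-OM\|+|Mg-2^{-d/2}|,\qquad \eta(M)=\inf_{v,\,V>0}\|M-\mathcal N(v,V)\|.$$
A *candidate* is a pair $\xi=(\theta,A)$, where $\theta\in\mathbb R^d$ and $A$ is symmetric positive definite. We write $\Delta=A-I$, and $M^\xi$ for the image of $M$ under $x\mapsto A(x-\theta)$.

Let $\mathbb Q$ be the empirical law of the observations. With $K=2+2^d$, our confidence set is
$$C_n=\{\xi:D(\mathbb Q^\xi)\le K\epsilon_n\},\qquad
\epsilon_n=\Big\{\frac{32}n\log\frac{8n(n+1)^{d(d+1)}}\alpha\Big\}^{1/2}.$$

In the next two lemmas, $P\in\mathcal P$, $\lambda$ and $\xi$ are deterministic sequences indexed by $n$, and $\delta=D(Q^\xi)$.

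**Lemma 3.1.** *Suppose that either*

*(a) (S1) holds, the sequence $P$ is tight, $\lambda\to0$ and $\delta\to0$; or*

*(b) (S2) holds, $\lambda\ne0$ and $\delta=o(\min\{|\lambda|,1\})$.*

*Then $P$ is tight, $\lambda\to0$, $\theta=O(|\lambda|+\delta)$ and $\Delta=O(|\lambda|^2+\delta)$.*

A *radial field* is a map $y\mapsto w(|y|^2)y$. For a Schwartz function $\psi$, put
$$\|\psi\|_*=\max_{|k|\le d+4}\ \sup_y\,(1+|y|)^{d+8}|\partial^k\psi(y)|.$$
For $L\ge1$, the damped cubic scores are
$$\Psi_j(y)=e^{-|y|^2/L}H_j\big(\sqrt{1+2/L}\;y\big),\qquad j=0,1.$$

**Lemma 3.2.** *Assume (S2), $0\ne\lambda\to0$ and $\delta=O(|\lambda|^2)$. Let $L\to\infty$ with $|\lambda|L^k\to0$ for every $k$, and put $u=\lambda/|\lambda|$.*

*(i) For a bounded real sequence $s$, uniformly over radial Schwartz fields,*
$$P[y'\psi]=sP[\operatorname{div}\psi]+O(|\lambda|\|\psi\|_*).$$

*(ii) $P\Rightarrow N$, $\theta=a\lambda+o(|\lambda|)$, and $P[p(y)e^{-|y|^2/L}]\to Np$ for every polynomial $p$.*

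*(iii) $Q^\xi\Psi_0=|\lambda|^3\{\kappa m_0(u)+o(1)\}$.*

*(iv) If also $\eta(Q)=O(|\lambda|^{12/5})$, then $Q^\xi\Psi_1=|\lambda|^3\{\kappa m_1(u)+o(1)\}$.*

Both lemmas are proved in Appendix B. Neither assumes that $P$ has any moments.

### 3.2. The test

Take $L=1+\lfloor\log n\rfloor$ and $\psi_k(y)=e^{-k|y|^2}y$. For a law $M$ and $1\le k,l\le L$, put
$$e_k=M[\operatorname{div}\psi_k],\qquad h_k=M[y'\psi_k],\qquad G_{kl}=M[\psi_k'\psi_l].$$
Define a score and an index of non-normality by
$$\psi_M=\sum_{k\le L}\gamma_k\psi_k,\quad\gamma=(G+L^2ee'+L^{-1}I)^{-1}h,\qquad
\omega(M)=\max_{k,l\le L}|h_ke_l-h_le_k|.$$

For a candidate $\xi$, let $Z_i=A(X_i-\theta)$. For $j=0,1$, set
$$T_j(\xi)=\begin{cases}\big|n^{-1/2}\sum_i\psi_{\mathbb Q^\xi}(Z_i)\big|^2&\text{if }\omega(\mathbb Q^\xi)>1/L,\\[1mm]
\Lambda_b\big((6n)^{-1/2}\sum_i\Psi_j(Z_i)\big)&\text{otherwise.}\end{cases}\tag{3.1}$$
Both $\psi_{\mathbb Q^\xi}$ and $\omega(\mathbb Q^\xi)$ depend only on the lengths $|Z_i|$. Let $p_j(\xi)$ be the proportion of the $2^n$ samples $(\pm Z_1,\dots,\pm Z_n)$ whose statistic is at least $T_j(\xi)$. The test $\phi_j^{(n)}$ rejects when
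$$p_j(\xi)\le\alpha(1-1/n)\quad\text{for every }\xi\in C_n.$$
In particular, it rejects when $C_n$ is empty. Its acceptance region is a projection of a Borel set, hence universally measurable.

The final test $\phi^{(n)}$ uses the first $n_0=\lfloor n^{9/10}\rfloor$ observations to choose $j$. If their empirical law has $\eta\le n^{-2/5}$, it applies $\phi_1^{(n-n_0)}$ to the remaining observations. Otherwise it applies $\phi_0^{(n-n_0)}$ to them. The test depends on $\alpha$ and $b$, but not on $P$ or $\Pi$.

### 3.3. Validity and optimality

**Theorem 3.1.** *For every $d\ge2$ and $b>0$, the test $\phi^{(n)}$ is affine-invariant and has the following properties.*

*(i) For every $n\ge2$ and $P\in\mathcal P$, $E_{P,0}\phi^{(n)}\le\alpha$.*

*(ii) Under (S1), for every $P\ne N$ with $P|y|^2<\infty$ and every $\tau_n\to\tau$,*
$$\liminf_nE_{P,\,n^{-1/2}\tau_n}\phi^{(n)}\ge\mathrm{pow}_d(a^2J_P|\tau|^2).$$

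*Now assume (S2), and define $\rho$ by $|\kappa|\rho^3/\sqrt6=b$. Then*

*(iii)* $\displaystyle\lim_{n\to\infty}\ \inf_{|\lambda|\ge\rho n^{-1/6}}E_{N,\lambda}\phi^{(n)}=\beta_1(b)$;

*(iv)* $\displaystyle\lim_{n\to\infty}\ \inf_{P\in\mathcal P}\ \inf_{|\lambda|\ge\rho n^{-1/6}}E_{P,\lambda}\phi^{(n)}=\beta_0(b)$;

*(v) the limit in (iv) is $1$ if $\rho$ is replaced by any $\rho_n\to\infty$.*

*By Theorem 2.1, $\phi^{(n)}$ is thus locally asymptotically maximin in (ii), and asymptotically maximin in (iii) and (iv).*

The proof is in Appendix C. Since $\beta_0(b)\to\alpha$ as $b\to0$, the two theorems show that $n^{-1/6}$ is the minimax separation rate, with no logarithmic factor. By (2.4), the Gaussian kernel has the worst rate but not the worst power.

In the variance normalization of [5], the noncentrality parameter in (ii) is $4\dot\Pi(0)^2(1-d/\mathcal I_P)|\tau|^2$. This is the parametric optimum of [5, Theorem 4.1], which $\phi_f^{\ddagger(n)}$ is guaranteed to reach only at $f$.

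For $d=2$ the answer is especially simple. If $\vartheta$ is the angle between $u$ and $v$, then $\langle m_0(u),m_0(v)\rangle=\frac14\cos3\vartheta$. So $m_0(u)$ is uniform on a circle in the plane $\mathcal T_0$, and $\Lambda_b$ is an increasing function of the norm there. Hence $\phi_0^{(n)}$ does not depend on $b$. By Lemma C.2 below, it attains the global maximin power
$$\mathrm{pow}_2(\kappa^2\rho^6/24)$$
simultaneously for all $\rho$ and all $\Pi$ satisfying (S2).

## 4. Conclusion

We have found the exact asymptotic maximin power for testing ellipticity against skew-elliptical laws with unrestricted radial density. Attaining it costs no asymptotic power at the Gaussian kernel, nor at any other fixed kernel of finite variance.

The results have three limits. Parts (iii) and (iv) are exact at the radius selected by $b$; at other radii we prove only rate optimality, apart from the bivariate case above. Parts (iii)–(v) do not cover $\kappa=0$. Finally, the test requires a search over $C_n$, and we make no claim about its computing cost or its power in small samples.

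## Appendix A: Proof of Theorem 2.1

Throughout the appendices, $C$ denotes a constant independent of $n$, whose value may change.

Suppose that, under a sequence of null laws, alternatives indexed by unit vectors $u$ have log-likelihood ratios
$$\langle S_n,m(u)\rangle-\tfrac12|m(u)|^2+o_{\rm P}(1),\qquad S_n\Rightarrow W\text{ standard normal}.\tag{A.1}$$
Take a subsequence along which $(\varphi^{(n)},S_n)\Rightarrow(\varphi,W)$. By Le Cam's third lemma [15, Theorem 6.6], the power at each $u$ converges to the power of the level-$\alpha$ test $E[\varphi\mid W]$ at the shift $m(u)$. An infimum is at most an average. The limiting minimal power is therefore at most the best average power in the shift experiment. It remains to exhibit (A.1).

*(i)* We have $|\sqrt{2\Pi(t)}-1|\le C|t|$. Dominated convergence gives, in $L^2(dy)$,
$$\sqrt{2\Pi(\lambda'y)f}=\sqrt f+\tfrac a2(\lambda'y)\sqrt f+o(|\lambda|).$$
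Translations act isometrically and continuously on $L^2$, and differentiably on $W^{1,2}$. Hence the law of $Y-a(d/\mathcal I_P)\lambda$ is differentiable in quadratic mean at $\lambda=0$, with score $a\psi^*$. This yields (A.1) with $m(u)=a\rho\sqrt{J_P}\,u$ [15, Theorem 7.2]. The best average power is that of the chi-square test.

*(ii)* Put $(\zeta,\nu)=(0,\kappa/2)$ for $j=1$, and $(\zeta,\nu)=(-\kappa/\{8a(d+2)\},0)$ for $j=0$. For small $t>0$, define the null density
$$f_t(y)\propto\exp\{-|y|^2/2+F_t(y)\},\qquad F_t(y)=\frac{\zeta t^2|y|^4}{1+t^2|y|^4}.$$
Let $\lambda=tu$, and let $Y$ have density $2\Pi(\lambda'y)f_t(y)$. Write
$$Y=a\Gamma^2\lambda+\nu t^3u+\Gamma Z,\qquad\Gamma=(I+a^2\lambda\lambda')^{-1/2},$$
and let $q_u$ be the density of $Z$.

On the ball $|z|\le\log(1/t)$, the following hold up to additive constants and errors $O(t^4\log^C(1/t))$:
$$-\tfrac12|y|^2+a\lambda'y-\tfrac12a^2(\lambda'y)^2=-\tfrac12|z|^2-\nu t^3u'z,$$
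$$(\lambda'y)^3=t^3(u'z)^3,\qquad F_t(y)=F_t(z)+4a\zeta t^3|z|^2u'z.$$
By (2.2) and the choice of $(\zeta,\nu)$, on that ball,
$$\frac{q_u(z)}{f_t(z)}=1+\frac{\kappa t^3}6\langle H_j(z),u^{\otimes3}\rangle+r_t(z),\qquad |r_t|\le Ct^4\log^C(1/t).\tag{A.2}$$
The normalizing factor can be absorbed in $r_t$ because the cubic term is odd and both densities put mass $O(t^k)$ outside the ball, for every $k$. For the same reasons, the integral of $r_tf_t$ over the ball is $O(t^k)$.

Take $t=\rho(1+1/\log n)n^{-1/6}$. Under $f_t$, all observations lie in the ball with probability tending to one. By Chebyshev's inequality, $\sum_ir_t(Z_i)=o_{\rm P}(1)$. Also $f_t$ converges to the normal density and is bounded by a multiple of it. Expanding the logarithm in (A.2) therefore gives (A.1), with
$$S_n=(6n)^{-1/2}\sum_iH_j(Z_i),\qquad m(u)=\kappa\rho^3m_j(u)/\sqrt6.$$
The best average power is $\beta_j(b)$.

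For $j=1$ the kernel is $N$. For $j=0$, $f_t$ is within $O(t^2)$ of $N$ in total variation, so a rescaling by $1+O(t^2)$ puts it in $\mathcal P$. The skewness parameter then has length $t(1+O(t^2))\ge\rho n^{-1/6}$ for large $n$. ∎

Integrating (A.2) for $j=1$ also shows that
$$\eta(Q)=O(|\lambda|^3)\qquad\text{if }P=N\text{ and }\lambda\to0.\tag{A.3}$$

## Appendix B: Proof of Lemmas 3.1 and 3.2

### Preliminary estimates

A Schwartz function satisfies $\psi(x)=(-1)^d\int1\{x\le y\}\,\partial_1\cdots\partial_d\psi(y)\,dy$, and orthants belong to $\mathcal C$. Hence
$$|M\psi-M'\psi|\le\|\partial_1\cdots\partial_d\psi\|_{L^1}\|M-M'\|\le C\|\psi\|_*\|M-M'\|.\tag{B.1}$$
For $\psi=g$ the $L^1$ norm is $2^d$, so $|D(M)-D(M')|\le K\|M-M'\|$. It also follows that
$$|M(\psi\circ O)-M\psi|\le C\|\psi\|_*D(M),\qquad |M\psi|\le C\|\psi\|_*D(M)\ \text{ for odd }\psi.\tag{B.2}$$

Assume (S1), so that $|2\Pi(t)-1|\le C|t|$. Let $r=|\theta|+|\Delta|+|\lambda|$ be small, and put $\psi^\xi(y)=\psi(A(y-\theta))$. Taylor's formula and the vanishing of odd $P$-integrals give, uniformly in $P$,
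$$Q^\xi\psi=P\psi+O(r\|\psi\|_*),\qquad\|\partial_1\cdots\partial_d(\psi^\xi-\psi)\|_{L^1}=O(r\|\psi\|_*),\tag{B.3}$$
$$Q^\xi\psi=P\psi+P[\nabla\psi'\Delta y]+O(r^2\|\psi\|_*)\quad\text{for even }\psi,\tag{B.4}$$
$$Q^\xi\psi=Q\psi-\theta'P\nabla\psi+O(r^2\|\psi\|_*)\quad\text{for odd }\psi.\tag{B.5}$$
No moments are needed, because the weight in $\|\psi\|_*$ absorbs all powers of $y$ that occur.

Now assume (S2), $\theta=O(|\lambda|)$ and $\Delta=O(|\lambda|^2)$. Expand
$$\psi(y-\theta+\Delta y-\Delta\theta)\{1+a\lambda'y+c(\lambda'y)^3\},$$
giving weight one to $\theta$ and $\lambda$, and weight two to $\Delta$. For odd $\psi$, the terms of weights zero and two are odd in $y$. Thus
$$Q^\xi\psi=-\theta'P\nabla\psi+a\lambda'P[y\psi]+B(P,\psi;\theta,\Delta,\lambda)+O(|\lambda|^4\|\psi\|_*).\tag{B.6}$$
Here $B$ is a polynomial of weight three. Its coefficients are fixed linear combinations of finitely many integrals $P[y^k\partial^l\psi]$.

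These formulas apply entrywise to vector- and tensor-valued functions. For a radial field, sphericity gives $P[\partial\psi/\partial y']=d^{-1}P[\operatorname{div}\psi]I$ and $P[\psi y']=d^{-1}P[y'\psi]I$.

**Lemma B.1.** *Let $P$ be any spherical probability law other than the point mass at $0$, and let $Q$ be any law satisfying (2.1). If $Q^\xi$ is spherical, then $\theta=0$, $Q=P$, and $A$ is a multiple of $I$.*

*Proof.* The characteristic function of $Q$ is $e^{it'\theta}\chi(|A^{-1}t|)$, with $\chi$ real. That of $P$ is therefore
$$\chi_0(|t|)=\cos(t'\theta)\,\chi(|A^{-1}t|).$$
Suppose $\theta\ne0$. As $d\ge2$, the hyperplane $t'\theta=\pi/2$ meets every large sphere, so $\chi_0(|t|)$ has compact support. The zeros of the cosine are nowhere dense, so $\chi(|A^{-1}t|)$ has the same closed support. The convex hull of this support is a ball of positive radius, and also the image of a ball under $A$. Hence $A$ is a multiple of $I$. Then $\cos(t'\theta)$ is a function of $|t|$ near $0$, which is impossible.

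So $\theta=0$, and $Q=\check Q=P$. For unit $v$, the variable $v'AY$ has the law of $|Av|Y_1$, and this law does not depend on $v$. Hence $|Av|$ is constant. ∎

### Proof of Lemma 3.1

It suffices to prove the claims along a further subsequence of any subsequence. We may thus assume that $P\to P_\infty$ vaguely. Then $P_\infty g=2^{-d/2}$, so $P_\infty\ne0$.

*Step 1: $\theta$ is bounded.* The normalization gives a fixed centred cube $R$ with $Q(R)=P(R)\ge2^{-d/2-1}$. Taking $O=-I$ shows that $Q$ is within $\delta$ of its reflection about $\theta$. By inclusion–exclusion over orthants,
$$2P(2\theta-R)\ge Q(2\theta-R)\ge Q(R)-2^d\delta.$$
If $|\theta|\to\infty$, the cube $2\theta-R$ has arbitrarily many disjoint rotated copies, so its $P$-mass tends to zero. This is a contradiction. We may assume $\theta\to\theta_\infty$.

*Step 2: if $\lambda\to0$, then $\theta=O(|\lambda|+\delta)$.* For a fixed odd Schwartz function, reflection and (B.1) give $Q[\psi(y-\theta)]=O(\delta)$. Hence
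$$P[\psi(y-\theta)]=O(|\lambda|+\delta).$$
So $P_\infty$ is symmetric about both $\theta_\infty$ and $0$. A nonzero finite measure is not invariant under a nonzero translation, so $\theta_\infty=0$.

Take $\psi(y)=ye^{-|y|^2/T}$, with $T$ so large that $P_\infty[\operatorname{div}\psi]>0$. The last display has left side $-\theta P[\operatorname{div}\psi]/d+O(|\theta|^2)$. The claim follows.

*Step 3: tightness in case (b).* Put $\bar\lambda=\min\{|\lambda|,1\}$. We may assume that either $\lambda\to0$ or $\bar\lambda$ stays away from zero. In both cases Steps 1 and 2 give $\theta=O(\bar\lambda)$.

By (S2), $2\Pi(t)-1\ge c_0\min\{t,1\}$ for $t\ge0$, with $c_0>0$. With $u=\lambda/|\lambda|$ and $t>0$,
$$2c_0\min\{|\lambda|t,1\}P(y_1\ge t)\le Q(u'y\ge t)-Q(u'y\le-t)\le\delta+2P(t-2|\theta|\le y_1\le t).$$
The second inequality uses reflection about $\theta$ and $Q\le2P$. Averaging over $t\in[T,2T]$ gives
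$$2c_0\bar\lambda\min\{T,1\}\,P(y_1\ge2T)\le\delta+4|\theta|/T.\tag{B.7}$$
Thus $\limsup_n P(y_1\ge2T)\le C/T$ for $T\ge1$, and $P$ is tight.

*Step 4: $\xi\to(0,I)$ and $\lambda\to0$.* Now $P_\infty$ is a probability law, and we may assume $Q\Rightarrow Q_\infty$. The limits satisfy (2.1). Since $g>0$ and $P_\infty g=2^{-d/2}$, the atom $p_0=P_\infty\{0\}$ is less than $2^{-d/2}$. By (2.1), $Q_\infty$ gives mass at most $p_0$ to any hyperplane.

Let $s_-\le s_+$ be the extreme eigenvalues of $A$, with unit eigenvectors $v_-,v_+$. The distribution functions of $s_\pm v_\pm'(Y-\theta)$ differ by at most $\delta$. Three possibilities are therefore excluded.

- If $s_+/s_-\to\infty$, then $v_+'(Y-\theta)\to0$ in probability, and $Q_\infty$ lives on a hyperplane.
- If $s_+\to0$, then $Q^\xi g\to1$.
- If $s_-\to\infty$, then $\limsup Q^\xi g\le p_0$.

The last two contradict $Q^\xi g\to2^{-d/2}$. We may therefore assume that $\xi$ converges to a candidate $\xi_\infty$. By (B.2), $Q_\infty^{\xi_\infty}$ is spherical. Lemma B.1 gives $\theta_\infty=0$, $Q_\infty=P_\infty$ and $A_\infty=sI$. Since $s\mapsto P_\infty[g(sy)]$ is strictly decreasing, $s=1$.

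In case (b), suppose $\bar\lambda$ stays away from zero. Then (B.7) gives $P(y_1\ge2T)\to0$ for every $T>0$, contradicting $p_0<1$. So $\lambda\to0$, and Step 2 applies.

*Step 5: the rate for $\Delta$.* Suppose $|\lambda|^2+\delta=o(|\Delta|)$ and $\Delta/|\Delta|\to\Delta_*\neq0$. By (B.4) and Step 2, for even Schwartz $\psi$,
$$(Q^\xi\psi-P\psi)/|\Delta|\to P_\infty[\nabla\psi'\Delta_*y].$$
By (B.2), this limit is unchanged when $\psi$ is replaced by $\psi\circ O$. It also vanishes for $\psi=g$.

Let $v$ be a unit eigenvector of $\Delta_*$ with eigenvalue $\sigma$, and take $\psi(y)=\exp\{-(v'y)^2/2-|y|^2/T\}$. As $T\to\infty$, the limit tends to $-\sigma P_\infty[y_1^2e^{-y_1^2/2}]$, by bounded convergence. Hence all eigenvalues of $\Delta_*$ coincide. Taking $\psi=g$ shows that they vanish, a contradiction. ∎

### Proof of Lemma 3.2

By Lemma 3.1(b), $P$ is tight, $\theta=O(|\lambda|)$ and $\Delta=O(|\lambda|^2)$.

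*(i)* For radial fields, (B.2) and (B.6) give
$$a\lambda P[y'\psi]-\theta P[\operatorname{div}\psi]=O(|\lambda|^2\|\psi\|_*).\tag{B.8}$$
Take the inner product with $\lambda/(a|\lambda|^2)$, and put $s=\lambda'\theta/(a|\lambda|^2)$.

*(ii)* Let $w(y)=e^{-|y|^2/L}$ and $M_k=P[|y|^{2k}w]$. The field $\psi=|y|^{2k}w\,y$ has $\|\psi\|_*=O(L^C)$, so (i) gives
$$(1+2s/L)M_{k+1}=s(d+2k)M_k+o(1).$$
By tightness, $M_0\to1$. Along a subsequence with $s\to s_\infty$, induction gives
$$M_k\to s_\infty^k\,d(d+2)\cdots(d+2k-2).$$
Hence $s_\infty\ge0$, and all moments of the spherical measure $wP$ converge to those of $\mathcal N(0,s_\infty I)$. So $wP$, and therefore $P$, converges weakly to this law. The normalization forces $s_\infty=1$. Finally, (B.8) with $\psi=wy$ gives $\theta=a\lambda+o(|\lambda|)$.

*(iii)* Every derivative of $\Psi_j$ is $w$ times a polynomial of bounded degree, whose coefficients converge to those of the same derivative of $H_j$. By (ii),
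$$B(P,\Psi_j;\theta,\Delta,\lambda)=B(N,H_j;a\lambda,\Delta,\lambda)+o(|\lambda|^3).$$
Substitute $y=x+a\lambda$ in the Gaussian integral. The first term on the right is then the weight-three part of $N[H_j((I+\Delta)x)U(x)]$, where
$$U(x)=e^{-a\lambda'x-a^2|\lambda|^2/2}(1+at+ct^3),\qquad t=\lambda'x+a|\lambda|^2.$$
Up to weight three,
$$U(x)=1+\tfrac12a^2\{|\lambda|^2-(\lambda'x)^2\}+\tfrac16\kappa(\lambda'x)^3-a^3|\lambda|^2\lambda'x.$$
There is no term of weight one, so $\Delta$ does not contribute at weight three. Since $H_j$ is orthogonal to linear functions,
$$B(P,\Psi_j;\theta,\Delta,\lambda)=\tfrac16\kappa N[H_j(x)(\lambda'x)^3]+o(|\lambda|^3)=|\lambda|^3\{\kappa m_j(u)+o(1)\}.\tag{B.9}$$

The remainder in (B.6) is $O(|\lambda|^4L^C)=o(|\lambda|^3)$. It remains to treat the terms of weight one. The entries of $H_0$ and $\nabla H_0$ are homogeneous harmonic polynomials of degrees three and two. Hence $yH_0$ and $\nabla H_0$ average to zero on every centred sphere. This gives $P[y\Psi_0]=0$ and $P\nabla\Psi_0=0$ for every kernel, and proves (iii).

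*(iv)* Put $\varepsilon=|\lambda|^{12/5}$, and choose $\mathcal N(v,V)$ within $O(\varepsilon)$ of $Q$. Lemma 3.1, applied to the candidate $(v,V^{-1/2})$, gives $v=O(|\lambda|)$ and $V\to I$.

By (2.1), $P$ is within $O(\varepsilon)$ of $\frac12\mathcal N(v,V)+\frac12\mathcal N(-v,V)$. Let $V_1=V+vv'$, and let $f_V$ be the density of $\mathcal N(0,V)$. The densities of this mixture and of $\mathcal N(0,V_1)$ both equal
$$f_V+\tfrac12v'(\nabla^2f_V)v+O(|v|^3)$$
in $L^1$. Thus $\|P-\mathcal N(0,V_1)\|=O(\varepsilon)$. Lemma 3.1(a), with skewness zero and candidate $(0,V_1^{-1/2})$, gives $V_1=I+O(\varepsilon)$. Hence $\|P-N\|=O(\varepsilon)$.

The measure $wN$ is proportional to $\mathcal N(0,(1+2/L)^{-1}I)$, so $N[y\Psi_1]=0$. Gaussian integration by parts then gives $N\nabla\Psi_1=0$. By (B.1), the terms of weight one in (B.6) are $O(|\lambda|\varepsilon L^C)=o(|\lambda|^3)$. Now use (B.9). ∎

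## Appendix C: Proof of Theorem 3.1

### Invariance and level

An affine change of the data induces, by polar decomposition, a bijection of candidates under which the $Z_i$ undergo a common orthogonal map. The quantities $D$, $T_j$ and $p_j$ are invariant under such maps, and $\eta$ is affine-invariant. So the tests are affine-invariant, and we take $(\mu,\Sigma)=(0,I)$.

The Vapnik–Chervonenkis inequality [10, Theorem 12.5] states that
$$\Pr(\|\mathbb Q-Q\|>t)\le8s(\mathcal C,n)e^{-nt^2/32}.$$
Halfspaces have VC dimension $d+1$, so the shatter coefficient $s(\mathcal C,n)$ is at most $(n+1)^{d(d+1)}$. Hence the event $\Omega_n=\{\|\mathbb Q-Q\|\le\epsilon_n\}$ has probability at least $1-\alpha/n$, for every $Q$.

Under $\mathcal H_0$, the candidate $\xi_0=(0,I)$ belongs to $C_n$ on $\Omega_n$. The law of the sample is invariant under sign changes, so $\Pr[p_j(\xi_0)\le x]\le x$. Thus $\phi_j^{(n)}$ rejects with probability at most $\alpha/n+\alpha(1-1/n)=\alpha$. The choice of $j$ is independent of the observations tested. This proves (i).

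### Two reductions

Let $\Xi_n=\{\xi:D(Q^\xi)\le2K\epsilon_n\}$. This set is deterministic, and $C_n\subset\Xi_n$ on $\Omega_n$. If it is empty, both tests reject on $\Omega_n$. Otherwise Lemmas 3.1 and 3.2, when applicable, hold for every sequence in $\Xi_n$, and hence uniformly over $\Xi_n$. All estimates below are uniform over $\xi\in\Xi_n$ and samples in $\Omega_n$.

Suppose next that one line of (3.1) is used throughout $\Xi_n$, that its score is bounded by $O(L^C)$, and that the score's empirical second-moment matrix converges to a nonsingular limit. By Lyapunov's theorem, the sign-change law of the normalized sum converges to the corresponding Gaussian law. The convergence is uniform, since it holds along every sequence of samples and candidates. Let $k$ be the $(1-\alpha)$-quantile of the limiting statistic, whose distribution function is continuous and strictly increasing on its support. For every $\varepsilon>0$ and large $n$,
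$$\phi_j^{(n)}\text{ rejects on }\ \Omega_n\cap\Big\{\inf_{\xi\in\Xi_n}T_j(\xi)>k+\varepsilon\Big\}.\tag{C.1}$$

### Proof of part (ii)

**Lemma C.1.** *Let $P\ne N$ be fixed, with finite variance. As $L\to\infty$, we have $\psi_P\to\psi^*$ in $L^2(P)$, $P[\operatorname{div}\psi_P]=O(1/L)$, and $\liminf\omega(P)>0$.*

*Proof.* Let $\mathcal S$ be the span of all the $\psi_k$, and write $e(\psi)=P[\operatorname{div}\psi]$. For $w\in C_c^1[0,\infty)$, approximate $t\mapsto w(-\log t)/t$ by polynomials in $C^1[0,1]$. This approximates the field $w(|y|^2)y$, together with its divergence, uniformly by elements of $\mathcal S$. So $\mathcal S$ is dense in the space $\mathcal R$ of radial fields in $L^2(P)$. Also $e\ne0$ on $\mathcal S$, since $e$ is close to $d$ on wide cutoffs of the field $y$.

Let $\mathcal K$ be the closure of $\mathcal S\cap\ker e$. If $\mathcal I_P<\infty$, then $e(\psi)=P[\psi'\ell]$, and $\mathcal K=\mathcal R\cap\ell^\perp$.

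If $\mathcal I_P=\infty$, then $e$ is unbounded on $\mathcal S$ for the $L^2(P)$ norm. Otherwise it would be bounded on smooth compactly supported radial fields, and then on all $C_c^\infty$ fields, by averaging $O'\psi(Oy)$ over $O$. The Riesz theorem would give $\nabla f=-\ell f$ with $\ell\in L^2(P)$. The chain rule for $\sqrt{f+\varepsilon}-\sqrt\varepsilon$ would then give $\sqrt f\in W^{1,2}$. An unbounded functional has dense kernel, so $\mathcal K=\mathcal R$.

In both cases, $\psi^*$ is the projection of $y$ on $\mathcal K$. The field $\psi_P$ minimizes
$$P|y-\psi|^2+L^2e(\psi)^2+|\gamma|^2/L$$
over $\psi=\sum_{k\le L}\gamma_k\psi_k$. Comparison with $\psi=0$ gives $e(\psi_P)=O(1/L)$. Comparison with fixed elements of $\mathcal S\cap\ker e$ gives
$$\limsup P|y-\psi_P|^2\le P|y-\psi^*|^2.$$
Fix $\chi\in\mathcal S$ with $e(\chi)=1$. Then $\psi_P-e(\psi_P)\chi$ lies in $\mathcal K$ and satisfies the same bound. By Pythagoras' theorem it converges to $\psi^*$, and so does $\psi_P$.

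If all the quantities $h_ke_l-h_le_k$ vanished, $y$ would be orthogonal to $\mathcal K$. Then $J_P=0$, contrary to $P\ne N$. Since $\omega(P)$ is nondecreasing in $L$, the last claim follows. ∎

Let $\lambda=n^{-1/2}\tau_n$. Lemma 3.1(a) gives $|\theta|+|\Delta|=O(\epsilon_n)$. By (B.1) and (B.3),
$$\mathbb Q^\xi\psi=P\psi+O(\epsilon_n\|\psi\|_*).$$
So the first line of (3.1) is used for large $n$. The inverse matrix defining $\gamma$ has norm at most $L$. Hence the coefficients of $\psi_{\mathbb Q^\xi}$ and $\psi_P$ are $O(L^C)$ and differ by $O(\epsilon_nL^C)$. Also $\mathbb Q^\xi\psi_k=O(\epsilon_nL^C)$. Using (B.1), (B.3) and (B.5), we get
$$\sqrt n\,\mathbb Q^\xi\psi_{\mathbb Q^\xi}=\sqrt n(\mathbb Q-Q)\psi_P+\sqrt n\,Q\psi_P-\frac{\sqrt n}d\,\theta\,P[\operatorname{div}\psi_P]+O(\sqrt n\,\epsilon_n^2L^C).$$

The third term is $O(\sqrt{\log n}/L)$, so the last two terms vanish. Since $\sqrt n\{2\Pi(\lambda'y)-1\}\to a\tau'y$ in $L^2(P)$, the second term tends to $aJ_P\tau$. Since $Q[\psi_P\psi_P']=P[\psi_P\psi_P']\to J_PI$, Lyapunov's theorem shows that the first term converges in law to $\mathcal N(0,J_PI)$.

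The empirical second-moment matrix of the score also tends to $J_PI$. So (C.1) holds with $k=J_P\chi^2_{d;1-\alpha}$. Letting $\varepsilon\downarrow0$ proves (ii) for both $\phi_j^{(n)}$. As $n-n_0\sim n$, it holds for $\phi^{(n)}$. ∎

### Proof of parts (iii)–(v)

**Lemma C.2.** *Assume (S2). Let $P\in\mathcal P$ and $\lambda$ depend on $n$, with $|\kappa|\sqrt{n/6}\,|\lambda|^3\to t\in(0,\infty]$. Then*
$$\liminf_nE_{P,\lambda}\phi_j^{(n)}\ge\beta_j(b,t),\qquad\text{where }\beta_j(b,\infty)=1.$$
*For $j=0$ no further condition is needed. For $j=1$ we require, for each $n$, that $|\lambda|\ge n^{-1/7}$ or $\eta(Q)\le2n^{-2/5}$.*

*Proof.* We argue along subsequences, and may assume that $\Xi_n$ is nonempty.

Suppose $|\lambda|\ge n^{-1/7}$. Lemma 3.1(b) gives $\lambda\to0$, and $\delta=O(n^{-10/21})=O(|\lambda|^{10/3})$. Apply Lemma 3.2(iii) with $L=\log(1/|\lambda|)$. It shows that $|Q^\xi\Psi_0|$ is of exact order $|\lambda|^3$. But (B.2) bounds this quantity by $O(|\lambda|^{10/3}L^C)$. This contradiction rules out the case.

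So $|\lambda|<n^{-1/7}$. Since $t>0$, we have $\epsilon_n=o(|\lambda|^2)$ and $n^{-2/5}=O(|\lambda|^{12/5})$. Lemma 3.2 therefore applies with the test's value of $L$, and also with $L/2$. We may assume that $u=\lambda/|\lambda|$ converges.

By (B.1) and (B.3), $\mathbb Q^\xi\psi=P\psi+O(|\lambda|\|\psi\|_*)$. With Lemma 3.2(i), this gives $\omega(\mathbb Q^\xi)=O(|\lambda|L^C)$. So the second line of (3.1) is used for large $n$. The argument of $\Lambda_b$ is
$$\sqrt{n/6}\,(\mathbb Q-Q)\Psi_j+\sqrt{n/6}\,(\mathbb Q-Q)(\Psi_j^\xi-\Psi_j)+\sqrt{n/6}\,Q^\xi\Psi_j.$$

By Lemma 3.2(ii) with $L/2$,
$$Q[\Psi_j\otimes\Psi_j]=P[\Psi_j\otimes\Psi_j]\to6I.$$
The matrix $\mathbb Q^\xi[\Psi_j\otimes\Psi_j]$ has the same limit. Moreover $Q\Psi_j\to0$ and $\sup|\Psi_j|=O(L^C)$. Hence the first term converges in law to $W_j$, and (C.1) holds with $k=k_j$.

The second term is $O(\sqrt n\,\epsilon_n|\lambda|L^C)=o(1)$, by (B.1) and (B.3). The third is $\sqrt{n/6}\,|\lambda|^3\{\kappa m_j(u)+o(1)\}$, by Lemma 3.2(iii) or (iv).

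For finite $t$, apply (C.1) and let $\varepsilon\downarrow0$. For $t=\infty$, use the compactness of the sublevel sets of $\Lambda_b$. ∎

Take any sequence of alternatives in (iii), (iv) or (v). Along a subsequence, $|\kappa|\sqrt{n/6}\,|\lambda|^3\to t\in[b,\infty]$, with $t=\infty$ in (v). We apply Lemma C.2 with sample size $n_1=n-n_0\sim n$. With probability tending to one, the value of $\eta$ on the first $n_0$ observations differs from $\eta(Q)$ by at most $\epsilon_{n_0}=o(n^{-2/5})$.

For (iv) and (v), pass to a further subsequence on which one of two cases holds. If $\eta(Q)>2n^{-2/5}$, then $j=0$ is chosen with probability tending to one. Otherwise Lemma C.2 applies to both values of $j$. The choice of $j$ is independent of the remaining observations, so in both cases the lower limit of the power is at least $\min_j\beta_j(b,t)$. By (2.3) and (2.4), this is at least $\beta_0(b)$, and it equals $1$ when $t=\infty$.

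For (iii), if $|\lambda|\ge n_1^{-1/7}$, the power of both tests tends to one. Otherwise (A.3) gives $\eta(Q)=O(n^{-3/7})=o(n^{-2/5})$. Then $j=1$ is chosen with probability tending to one, and the lower limit of the power is at least $\beta_1(b,t)\ge\beta_1(b)$.

By part (i), Theorem 2.1(ii) applies to $\phi^{(n)}$. It gives the reverse inequalities in (iii) and (iv). ∎
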